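# Honest Survey Forests and the Order of the Design: An Iterated-Logarithm Law for the Leaf Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The survey distributional random forest of Zou, Matabuena and Kosorok chooses its splits on a random set of primary sampling units and fills its leaves from the others. We ask what this honesty achieves when the design is known only through its inclusion probabilities. In fixed dimension and with growing leaves, we show that the honest, resampled leaf estimates agree asymptotically with the ordinary Hájek estimates, for every design and splitting rule. Protection against overfitting must therefore come from the leaf size, and we determine how much is needed. Suppose that the inclusion probabilities factorize approximately up to order $r\ge2$. In $p\ge2$ dimensions, consistency is guaranteed for all forests with shrinking leaves of size $k$ exactly when $k/(\log\cdots\log N)^{p-1}\to\infty$, where the logarithm is taken $\lfloor\log_2r\rfloor$ times. Each doubling of the order adds one logarithm, and the orders in between add nothing. No finite order makes the classical condition $k\to\infty$ sufficient, even for honest forests.

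## 1 Introduction

We study how large the leaves of a forest must be when the data are a probability sample from a population of size $N$. Our starting point is the survey-calibrated distributional random forest (SDRF) of Zou, Matabuena and Kosorok (2025). Each of its trees reweights the sample by a pseudo-population bootstrap and chooses splits by a maximum mean discrepancy (MMD) score on a random set of primary sampling units (PSUs). It then fills the leaves from the remaining PSUs. This separation is called PSU-level honesty.

**A question about honesty.** With independent observations, the data in an honest leaf carry no trace of how the leaf was chosen (Wager and Athey, 2018). Leaves of any size $k\to\infty$ then give accurate averages. In a survey, both halves come from one draw of the design. If that draw over-represents high outcomes in some region, the first half can find the region and the second half will confirm the error.

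The consistency theorem for SDRF avoids this issue through its assumption (B2), under which leaves grown on the sample approach those grown on the whole population. We ask what follows from conditions on the design instead.

**What a design condition provides.** Survey theory usually constrains inclusion probabilities of order two, as for SDRF, or four (Breidt and Opsomer, 2000; Boistard et al., 2017). Say that a design has order $r$ if any $r$ units are sampled almost as they would be with independent PSUs. The required leaf size depends on $r$ as follows.

| Order of the design | The leaf size must outgrow |
|---|---|
| 2 or 3 | $(\log N)^{p-1}$ |
| 4 to 7 | $(\log\log N)^{p-1}$ |
| 8 to 15 | $(\log\log\log N)^{p-1}$ |
| $2^j$ to $2^{j+1}-1$ | the $j$-fold logarithm, to the power $p-1$ |

**A multiscale view.** In a box with $n$ units, a leaf of given size can take about $(\log n)^{p-1}$ dyadic shapes. Summing squared errors over all shapes gives a quadratic polynomial in the inclusion indicators that controls every tree. Its mean is small when $k\gg(\log n)^{p-1}$.

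With twice the order we can also bound the variance of this polynomial. It is then close to its mean on nearly all boxes of polylogarithmic size at once. This replaces $N$ by a power of $\log N$, and the argument can be repeated. Our counterexamples reverse the process: they hide many small bad designs inside a large design of twice the order.

**Contributions.**

- *Honesty does not remove design error.* Uniformly over trees with $o(N)$ leaves, the PSU split and the bootstrap leave the estimates asymptotically unchanged (Theorem 3).
- *A sufficient leaf size at every order.* The guarantee covers every splitting rule, needs no analog of (B2), and allows unequal probabilities and bounded clusters (Theorem 4(i)).
- *Matching counterexamples at every order.* We construct designs that agree exactly with Bernoulli sampling up to order $2^{j+1}-1$ and make an honest MMD forest inconsistent at the threshold (Theorem 4(ii)).

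The first row of the table is the base case of an induction. The main work, in both directions, is the passage from order $r$ to order $2r$.

**Related work.** Toth and Eltinge (2011) and McConville and Toth (2019) prove design consistency for trees whose nodes outgrow the square root of the sample size. They also restrict the dependence between the partition and the sample, while allowing vanishing sampling fractions, which we do not. Dagdoug et al. (2023) and Toth and McConville (2024) treat survey forests. An et al. (2026) characterize the designs with symmetric support under which random folds are independent given their sample sizes.

Han (2026), correcting Han and Wellner (2021), obtains uniform laws when a random half of the indicators says little about any other indicator. That condition concerns the full joint law. Chen (2026) shows that second-order inclusion probabilities do not determine asymptotic normality.

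For independent data, the counting of partitions goes back at least to Lugosi and Nobel (1996), and Wager and Walther (2015) approximate leaves by rectangles of polylogarithmically many shapes. Benjamini et al. (2012) and Narayanan (2022) study other functionals under limited independence. We know of no earlier result in which the order of independence determines the number of iterated logarithms in a leaf-size threshold.

**Outline.** Section 2 gives the setting, and Section 3 states the results. Sections 4 and 5 discuss their use and their limits. The Supplementary Material contains the proofs.

## 2 Set-up and Background

### 2.1 Survey Design

The population consists of the first $N$ terms of an i.i.d. sequence $(X_i,Y_i,Z_i)$. Here $X_i\in[0,1)^p$ is a covariate, $Y_i$ an outcome and $Z_i$ a frame variable. The dimension $p\ge2$ is fixed.

A design $\mathbf p$ is a law for the inclusion indicators $\xi\in\{0,1\}^N$. The design and the partition into PSUs may depend on $(X_i,Z_i)_{i\le N}$. In a single-stage design each unit is its own PSU. Let $\pi_S$ be the probability that all units of $S$ are sampled, with $\pi_\emptyset=1$, and put $W_i=\xi_i/\pi_i$. Let $\mathbf p^\circ$ be the product of the marginal laws of $\mathbf p$ on the PSUs.

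*Assumptions on the sampling design*

- **(D)** *Bounded clusters and weights:* every PSU has at most $M_0$ units, and $\pi_i\ge\lambda>0$.
- **(O$_r$)** *Order $r$:* $\big|\pi_S-\prod_g\pi_{S\cap g}\big|\le C_0/N$ whenever $|S|\le r$, where $g$ ranges over the PSUs.

**Remark.** The single-stage and two-stage conditions of Zou et al. (2025) imply (D) and (O$_2$). Poisson sampling and simple random sampling without replacement (SRSWOR) have every order. So do two-stage designs with such a first stage, bounded PSUs and independent subsampling.

### 2.2 Kernel Mean Embeddings

Let $\mathbf k$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$. Its feature map $\Phi(y)=\mathbf k(y,\cdot)$ is assumed to satisfy $\|\Phi\|\le1$. The MMD is $d_{\mathbf k}(P,P')=\|\int\Phi\,dP-\int\Phi\,dP'\|$.

*Assumptions on the super-population*

- **(P1)** The law $P_X$ has a density bounded by $\bar f$.
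- **(P2)** The map $\mu(x)=\mathbb E[\Phi(Y)\mid X=x]$ is Lipschitz.

For weights $w_i\ge0$ and a region $L$, write
$$
w(L)=\sum_{i:X_i\in L}w_i,\qquad \widehat P^{\,w}_L=\frac1{w(L)}\sum_{i:X_i\in L}w_i\delta_{Y_i}.
$$
If $w(L)=0$, let $\widehat P^{\,w}_L$ be any probability measure on the support of $Y$. The choice $w=W$ gives the Hájek estimator.

## 3 Survey Forests and Theoretical Results

A *tree* is a partition of $[0,1)^p$ into half-open boxes by recursive axis-parallel cuts. Let $\mathcal T_m$ be the set of trees with at most $m$ leaves. Fix $q\in(0,1)$.

**Definition 1 (Survey forest).** For $b=1,\dots,B$, draw multipliers $n^*_{b,i}\ge0$. Independently of these and of each other, send the PSUs to the splitting half with probability $q$, and otherwise to the estimation half. Put
$$
W^{\rm sp}_{b,i}=\frac{W_in^*_{b,i}}{q}\,\mathbb 1(i\text{ in splitting half}),\qquad
W^{\rm est}_{b,i}=\frac{W_in^*_{b,i}}{1-q}\,\mathbb 1(i\text{ in estimation half}).
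$$
Choose a tree $T_b$, and let $L_b(x)$ be its leaf containing $x$. The forest estimate and its loss are
$$
\widehat P(x)=\frac1B\sum_{b=1}^B\widehat P^{\,W_b^{\rm est}}_{L_b(x)},\qquad
\mathcal R_N=\int d_{\mathbf k}\big(\widehat P(x),P_{Y\mid X=x}\big)\,dP_X(x).
$$

We use the following terms. The number $B$ may depend on $N$ in any way.

- The forest is *honest* if $T_b$ uses only the splitting half and auxiliary randomness.
- It has *leaf size* $k$ if every $T_b$ has at most $N/k$ leaves. A minimum of $k$ sampled or population units per leaf implies this.
- It is *shrinking* if $B^{-1}\sum_b\int\operatorname{diam}L_b(x)\,dP_X\to0$ in probability, for almost every population.
- It is *design consistent* if $\mathcal R_N\to0$ in the same sense.

By dominated convergence, design consistency implies consistency under the joint law of population, sample and algorithm.

### 3.1 Splitting Rule

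Our positive results allow any splitting rule. For the negative result we use the SDRF score. A node $A$ with children $A_1,A_2$ has score
$$
\frac{w(A_1)w(A_2)}{w(A)^2}\,d_{\mathbf k}^2\big(\widehat P^{\,w}_{A_1},\widehat P^{\,w}_{A_2}\big),\qquad w=W_b^{\rm sp}.
$$
The *gain* of a tree is the sum, over internal nodes $A$, of $w(A)$ times this score.

**Definition 2 (Optimal MMD forest).** Fix a grid of congruent dyadic cubes whose number is of order $\sqrt N$. A tree is *feasible* if the cubes are among its nodes and each leaf contains at least $k$ sampled units of the splitting half. Let $T_b$ be a feasible tree of maximal gain. If no tree is feasible, use the grid.

This forest is honest and shrinking, and it has leaf size $k$ when $k=o(\sqrt N)$.

### 3.2 Resampling

*Assumption on the multipliers*

- **(R)** Given the population and sample, the law of $(n^*_{b,i})_i$ is at most $e^{N\epsilon_N}\mathbb Q$, where $\epsilon_N\to0$ is deterministic. Under the probability law $\mathbb Q$, distinct PSUs have independent multipliers, each with mean one. Second moments are at most $C_1$ under both laws.

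**Remark.** Condition (R) holds without resampling. It also holds for the Poisson and SRSWOR pseudo-population schemes of Zou et al. (2025). Their multipliers are multinomial counts, so they are independent Poisson(1) variables conditioned on a total. (The Poisson scheme has one further cell.) The conditioning event has probability at least $c/\sqrt N$. Resampling separately in $H=o(N)$ strata costs a factor at most $(CN/H)^H=e^{o(N)}$. Independent second-stage multipliers with mean one and bounded second moments preserve (R).

### 3.3 Honesty

Write $\mathbb E^*$ for expectation over the multipliers and the PSU split.

**Theorem 3 (Honest and ordinary leaf estimates agree).** Assume (D) and (R), and let $m=o(N)$. Uniformly over populations and realized samples,
$$
\mathbb E^*\sup_{T\in\mathcal T_m}\sum_{L\in T}\frac{W(L)}N\,d_{\mathbf k}\big(\widehat P_L^{\,W^{\rm est}_b},\widehat P_L^{\,W}\big)\to0.
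$$
The same holds with $W_b^{\rm sp}$ in place of $W_b^{\rm est}$.

The theorem assumes nothing about the dependence among the inclusion indicators. An error that the realized sample makes on a substantial share of the leaves is present in both halves.

### 3.4 Consistency Result

Let $\log^{(j)}$ denote the $j$-fold iterated logarithm, and write $\ell_j=\log^{(j)}N$.

**Theorem 4 (Iterated-logarithm law).** Let $r\ge2$ and $j=\lfloor\log_2r\rfloor$. Assume (R).

**(i)** Assume (D), (O$_r$), (P1) and (P2). If $k/\ell_j^{\,p-1}\to\infty$, then every shrinking survey forest with leaf size $k$ is design consistent.

**(ii)** Let $X$ be uniform, let $Z$ be an independent fair sign, and let $Y=y_Z$, where $\Phi(y_{1})\ne\Phi(y_{-1})$. For every $K>0$ there are $c>0$ and single-stage designs with
$$
\pi_S=2^{-|S|}\qquad\text{for all }|S|\le2^{j+1}-1
$$
that have the following property. If $k\to\infty$ and $k\le K\ell_j^{\,p-1}$, then the optimal MMD forest satisfies $\mathbb P(\mathcal R_N\ge c)\to1$ under the joint law.

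The designs in (ii) have order $r$. They also satisfy conditions (D1)–(D4) of Zou et al. (2025).

For $k=o(N)$, the condition in (i) is therefore necessary as well as sufficient. If it fails, then $k\le K\ell_j^{\,p-1}$ along a subsequence. On that subsequence, the optimal MMD forest with minimum count $\lceil K\ell_j^{\,p-1}\rceil$ has leaf size $k$ and is inconsistent.

A condition on the whole law of the design restores the classical threshold. The next statement is a simple complement to Theorem 4, close in spirit to Han (2026).

**Proposition 5.** Assume (D), (R), (P1), (P2) and $\mathrm{KL}(\mathbf p\,\|\,\mathbf p^\circ)=o(N)$. Then every shrinking survey forest with leaf size $k\to\infty$ is design consistent.

## 4 Practical Considerations

**Minimum node size.** In our setting, consistency needs far less than a square-root rule for the node size. The thresholds are asymptotic and do not identify the best leaf size for prediction.

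**Honesty and the number of trees.** Neither can replace a sufficient leaf size. Theorem 4(ii) holds for an honest forest with any $B$.

**Information about the design.** SRSWOR has $\mathrm{KL}(\mathbf p\,\|\,\mathbf p^\circ)=O(\log N)$, so Proposition 5 applies to it. Our counterexamples are artificial. They show that this conclusion depends on how the sample was drawn, and cannot be recovered from inclusion probabilities of any fixed order.

## 5 Discussion

The order of a design determines the leaf size needed for a guarantee that holds for all splitting rules. Requiring PSU-level honesty does not lower that size.

The sufficient condition covers greedy SDRF whenever its leaves shrink. The counterexample maximizes the total MMD gain, and we have not shown that greedy maximization fails at the same threshold. Our loss is integrated over the covariates, so Theorem 3 does not rule out benefits of honesty for pointwise bias or inference. Growing PSUs, vanishing sampling fractions and an order $r$ that grows with $N$ remain open.

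## References

- Alon, N., Goldreich, O. and Mansour, Y. (2003). Almost $k$-wise independence versus $k$-wise independence. *Inform. Process. Lett.* 88.
- An, Z., Dagdoug, M., Haziza, D. and Tillé, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.
- Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.
- Boistard, H., Lopuhaä, H. P. and Ruiz-Gazen, A. (2017). Functional central limit theorems for single-stage sampling designs. *Ann. Statist.* 45.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.
- Breidt, F. J. and Opsomer, J. D. (2000). Local polynomial regression estimators in survey sampling. *Ann. Statist.* 28.
- Chen, J. (2026). Low-order inclusion probabilities do not determine asymptotic normality. arXiv:2610.09168.
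- Dagdoug, M., Goga, C. and Haziza, D. (2023). Model-assisted estimation through random forests in finite population sampling. *J. Amer. Statist. Assoc.* 118.
- Han, Q. (2026). Corrections to "Complex sampling designs: uniform limit theorems and applications". arXiv:2612.17738.
- Han, Q. and Wellner, J. A. (2021). Complex sampling designs: uniform limit theorems and applications. *Ann. Statist.* 49.
- Horn, R. A. and Johnson, C. R. (1991). *Topics in Matrix Analysis.* Cambridge University Press.
- Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31.
- Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures Algorithms* 51.
- Lugosi, G. and Nobel, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.* 24.
- McConville, K. S. and Toth, D. (2019). Automated selection of post-strata using a model-assisted regression tree estimator. *Scand. J. Statist.* 46.
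- Narayanan, S. (2022). Three-wise independent random walks can be slightly unbounded. *Random Structures Algorithms* 61.
- Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49.
- Roth, K. F. (1954). On irregularities of distribution. *Mathematika* 1.
- Toth, D. and Eltinge, J. L. (2011). Building consistent regression trees from complex sample data. *J. Amer. Statist. Assoc.* 106.
- Toth, D. and McConville, K. S. (2024). Design consistent random forest models for data collected from a complex sample. *Survey Methodology* 50.
- Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* 113.
- Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.
- Zou, Y., Matabuena, M. and Kosorok, M. R. (2025). Distributional random forests for complex survey designs. arXiv:2512.08179.

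# Supplementary Material

## S1 Notation and Standard Tools

For Hilbert-space vectors $V=(V_i)$ and a region $A$, write $V(A)=\sum_{i:X_i\in A}V_i$. Let $N(A)$ be the number of units in $A$ and $|A|$ its volume. Define the seminorm
$$
\|V\|_{(m)}=\sup_{T\in\mathcal T_m}\frac1N\sum_{L\in T}\|V(L)\|.
$$
Products of vectors are taken unit by unit.

A *dyadic box* is a product of intervals of the form $[a2^{-d},(a+1)2^{-d})$. Its *shape* is its vector of side lengths. The boxes of one shape tile the cube, and there are $\binom{d+p-1}{p-1}$ shapes of volume $2^{-d}$. Constants $c,C$ do not depend on $N$ and may change from line to line.

We use the following standard facts.

- **(T1)** If changing the $g$th of several independent arguments changes $F$ by at most $c_g$, then $\mathbb P(F-\mathbb EF>u)\le\exp(-2u^2/\sum_gc_g^2)$ (Boucheron et al., 2013, Chapter 6).
- **(T2)** Let $\varphi$ be the identity or the absolute value, and let $\varepsilon_i$ be independent fair signs. For i.i.d. $X_i$, symmetrization and contraction (ibid., Chapter 11) give
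$$
\mathbb E\sup_f\sum_i\{\varphi(f(X_i))-\mathbb E\varphi(f(X))\}\le2\,\mathbb E\sup_f\sum_i\varepsilon_if(X_i).
$$
- **(T3)** For vectors $\phi_1,\dots,\phi_n$ in a real Hilbert space, let $\Gamma=\max_{x\in[-1,1]^n}\|\sum_i x_i\phi_i\|$. There is a probability vector $\omega$ with $\|\sum_ix_i\phi_i\|^2\le\frac\pi2\Gamma^2\sum_i\omega_ix_i^2$ for all $x$. This is the little Grothendieck theorem (Pisier, 2012, Section 5).
- **(T4)** Positive integer entrywise powers of a correlation matrix $\Sigma$ have operator norm at most $\|\Sigma\|$ (Horn and Johnson, 1991, Chapter 5).
- **(T5)** The signs of jointly normal standard variables with correlation $\varrho$ have correlation $(2/\pi)\arcsin\varrho$.

## S2 Resampling and Honesty

Let $\mathcal F_m$ be the convex hull of the $[-1,1]$-valued functions that are constant on the leaves of some tree in $\mathcal T_m$. Let $P_N$ be the empirical law of the $X_i$.

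**Lemma S1.** Let $m=o(N)$.

(a) Fix the $X_i$. Suppose that the $V_i$ are centered, satisfy $\|V_i\|\le a$, and are independent across groups of at most $M_0$ units. For each $u>0$, we have $\mathbb P(\|V\|_{(m)}>u)\le e^{-cN}$ for large $N$, uniformly in the $X_i$ and the law of $V$.

(b) Almost surely,
$$
\gamma_m:=\sup_{T\in\mathcal T_m}\sum_{L\in T}|P_N(L)-P_X(L)|\to0,\qquad
\sup_{f\in\mathcal F_m}(P_N-P_X)|f|\to0.
$$

*Proof.* (a) Refining a tree cannot decrease $\sum_L\|V(L)\|$, so consider trees with exactly $m$ leaves. The partition of the units is determined by the combinatorial tree, the coordinate cut at each node, and the ordered list of leaf counts. Indeed, these data specify at each node how many units with the smallest coordinates go left. The number of partitions is thus at most $(4p)^m\binom{N+m}m=e^{o(N)}$.

For a fixed partition, $\mathbb E\|V(L)\|^2\le a^2M_0N(L)$. Hence $N^{-1}\sum_L\|V(L)\|$ has mean at most $a\sqrt{M_0m/N}\to0$. By (T1), it exceeds its mean by $u/2$ with probability at most $\exp\{-Nu^2/(8a^2M_0)\}$. A union bound proves (a).

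(b) We have $\gamma_m=\sup_{f\in\mathcal F_m}(P_N-P_X)f$. By (T2) and (a), both suprema have mean at most $2\mathbb E\|\varepsilon\|_{(m)}\to0$. Apply (T1) and the Borel–Cantelli lemma. ∎

**Lemma S2.** Assume (D) and (R), and let $m=o(N)$. Uniformly over populations, samples and fixed vectors with $\|U_i\|\le2$,
$$
\mathbb E^*\|(W_b^{\rm est}-W)U\|_{(m)}\to0.
$$
The same holds for $W_b^{\rm sp}$.

*Proof.* Write $W^{\rm est}_{b,i}=W_i\zeta_i$, and include the PSU split in $\mathbb Q$. For $a>0$,
$$
\zeta_i-1=\{\zeta_i\wedge a-\mathbb E_{\mathbb Q}(\zeta_i\wedge a)\}+(\zeta_i-a)_+-\mathbb E_{\mathbb Q}(\zeta_i-a)_+.
$$
By Lemma S1(a), the contribution of the first term exceeds $u$ with $\mathbb Q$-probability at most $e^{-cN}$. Its true probability is therefore at most $e^{N\epsilon_N-cN}\to0$, and this contribution is bounded. The other two terms contribute at most $C/a$ in mean, by the second-moment bounds. Let $N\to\infty$, and then $a\to\infty$ and $u\to0$. The proof for $W_b^{\rm sp}$ is the same. ∎

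*Proof of Theorem 3.* Put $U_i=(1,\Phi(Y_i))\in\mathbb R\oplus\mathcal H$. For nonnegative weights $w,w'$, let $\hat\mu,\hat\mu'$ be the embeddings of the two estimates on $L$. Then
$$
w(L)(\hat\mu-\hat\mu')=\big((w-w')\Phi(Y)\big)(L)+\{w'(L)-w(L)\}\hat\mu'.
$$
Since $\|\hat\mu'\|\le1$,
$$
w(L)\,d_{\mathbf k}\big(\widehat P^{\,w}_L,\widehat P^{\,w'}_L\big)\le\sqrt2\,\big\|\big((w-w')U\big)(L)\big\|.\tag{1}
$$
This also holds when either total weight is zero. Sum over leaves and apply Lemma S2. ∎

We keep this choice of $U$ until Section S4.

**Lemma S3.** Assume (D), (R), (P1) and (P2), and let $m=N/k=o(N)$. Suppose that $\|(W-1)U\|_{(m)}\to0$ in probability for almost every population. Then every shrinking forest with leaf size $k$ is design consistent.

*Proof.* In the loss of tree $b$, replace $\mu(x)$ by its value at a fixed point of each leaf. Next replace $P_X(L)$ by $P_N(L)$, and the fixed value by the average of $\mu(X_i)$ over $L$. Using (1) with $w\equiv1$, the loss is at most
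$$
C\Big\{\int\operatorname{diam}L_b(x)\,dP_X+\gamma_m+\|\Phi(Y)-\mu(X)\|_{(m)}+\|(W_b^{\rm est}-1)U\|_{(m)}\Big\}.
$$
By convexity, $\mathcal R_N$ is at most the average of these bounds. The first term vanishes on average because the forest is shrinking. The second and third tend to zero almost surely by Lemma S1, with part (a) applied given the covariates. The last is controlled by Lemma S2 and the hypothesis. ∎

*Proof of Proposition 5.* Let $E=\{\|(W-1)U\|_{(N/k)}>u\}$. Lemma S1(a) gives $\mathbf p^\circ(E)\le e^{-cN}$. The data-processing inequality then gives
$$
\mathbf p(E)\le\frac{\mathrm{KL}(\mathbf p\,\|\,\mathbf p^\circ)+\log2}{cN}\to0.
$$
Apply Lemma S3. ∎

## S3 Sufficiency of the Leaf Size

### S3.1 Nested Dyadic Approximation

**Lemma S4.** Fix $j\ge1$ and $\eta\in(0,1)$. Let $1=v_0>v_1>\dots>v_j$ be powers of two, depending on $N$, with $v_s/v_{s-1}\to0$ and $mv_j\to0$. Put $\mathcal P_0=\{[0,1)^p\}$. For large $N$, every $T\in\mathcal T_m$ admits families $\mathcal P_1,\dots,\mathcal P_j$ such that:

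(a) $\mathcal P_s$ consists of disjoint dyadic boxes of volume $v_s$, each inside a member of $\mathcal P_{s-1}$;

(b) each member of $\mathcal P_j$ lies in one leaf of $T$, and $\mathcal P_j$ covers volume at least $1-2j\eta$;

(c) all these boxes are nodes of a single tree with at most $2/v_j$ leaves.

*Proof.* We use two operations.

*Filling.* Put $a=(4p/\eta)^p$, and let $v$ be a power of two. Every box $R$ contains a rectangular grid of dyadic boxes of volume $v$ that misses volume at most $\eta|R|+av$.

If $|R|<av$, take the empty grid. Otherwise, for each side length $w$ of $R$, choose a power of two in $(\eta w/(4p),\eta w/(2p)]$. The dyadic boxes with these sides inside $R$ cover a fraction at least $1-\eta$. Each has volume greater than $|R|/a\ge v$, so we can halve them until the volume is $v$. Isolating the grid takes at most $2p$ cuts.

*Coarsening.* Consider a tree with $n$ leaves on a box $Q$, and let $0<w\le|Q|$. Apply the following procedure, starting at $R=Q$.

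1. If $|R|\le w$, output $R$ and stop this call.
2. Otherwise, descend from $R$, always into a child of largest volume. Stop at the last node $R'$ with $|R\setminus R'|\le w$.
3. Cut along the faces of $R'$, and output the at most $2p$ boxes that make up $R\setminus R'$.
4. If $R'$ is a leaf, output it as $\lceil|R'|/w\rceil$ equal slabs. Otherwise, call the procedure on both children of $R'$.

Call a call *heavy* if it reaches step 2. In step 4, both children have volume less than $|R|-w$. Induction on the cases of zero, one or two heavy children shows that a heavy call at $R$ generates at most $2|R|/w-1$ heavy calls, itself included.

The output is therefore a tree on $Q$ with at most $(4p+5)|Q|/w$ leaves, each of volume at most $w$. An original leaf that is not cut into slabs meets at most $2p$ output boxes. So at most $2pn+(4p+5)|Q|/w$ pairs of an output box and an original leaf intersect.

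*Construction.* Put $A=(4p+5)a/\eta$. For $s<j$ and each $Q\in\mathcal P_{s-1}$, coarsen the restriction of $T$ to $Q$ with $w=Av_s$. Fill each output box with boxes of volume $v_s$, and let $\mathcal P_s$ collect these. The volume lost in $Q$ is at most
$$
\eta|Q|+av_s(4p+5)|Q|/w=2\eta|Q|.
$$

Let $m_s$ count the intersecting pairs of a member of $\mathcal P_s$ and a leaf of $T$. Each output box holds at most $A$ members of $\mathcal P_s$, so $m_s\le C(m_{s-1}+1/v_s)$. Hence
$$
m_{j-1}\le C(m+1/v_{j-1})=o(1/v_j).
$$
Finally, fill each of these $m_{j-1}$ intersections with boxes of volume $v_j$, which form $\mathcal P_j$. This loses volume at most $\eta+am_{j-1}v_j\le2\eta$, proving (a) and (b).

All cuts used form one tree. Its leaves outside $\mathcal P_j$ number $O(m+1/v_{j-1})=o(1/v_j)$, which proves (c). ∎

### S3.2 Proof of Theorem 4(i)

Put $m=N/k$. We verify the hypothesis of Lemma S3. Fix the population, and write $\mathbb E^\circ$ for expectation under $\mathbf p^\circ$.

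*Step 1: scales.* Choose powers of two $v_s=n_s/N$ such that $n_0=N$, $n_s\asymp\ell_s^{\,p}$ for $1\le s<j$, and
$$
n_j\le\ell_j^{\,p},\qquad n_j/\ell_j^{\,p-1}\to\infty,\qquad n_j/k\to0.
$$
These scales satisfy the conditions of Lemma S4, and $2/v_j=o(N)$.

A *level-$s$ box* is a dyadic box of volume $v_s$. It is *regular* if it contains at most $2\bar fn_s$ units. The level-$s$ boxes inside a level-$(s-1)$ box have $M_s\le C\ell_s^{\,p-1}$ shapes, and there are $M_sn_{s-1}/n_s$ of them.

*Step 2: polynomials.* For a regular level-$j$ box $R$, put
$$
F_R=n_j^{-2}\,\big\|\big((W-1)U\big)(R)\big\|^2.
$$
For $s=j,\dots,1$ and a regular level-$(s-1)$ box $R$, put
$$
A_R=\frac{n_s}{n_{s-1}}\sum_{R'}F_{R'},
$$
where $R'$ ranges over all regular level-$s$ boxes inside $R$. If $s\ge2$, also put
$$
F_R=(A_R-\mathbb E^\circ A_R)^2.
$$
At level $s$, the function $F_R$ is a nonnegative polynomial of degree at most $2^{j-s+1}$ in the indicators of the units in $R$. Write $A_0$ for $A_R$ when $R$ is the whole cube.

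*Step 3: moments under $\mathbf p^\circ$.* Over regular level-$s$ boxes, let $\bar F_s$ be the maximum of $F_R$ on $\{0,1\}^N$, and let $e_s$ be the maximum of $\mathbb E^\circ F_R$. By (D), $\bar F_j\le C$ and $e_j\le C/n_j$. Since $0\le A_R\le M_s\bar F_s$, we have $\bar F_{s-1}\le(M_s\bar F_s)^2$. Downward induction gives $\bar F_s\le\ell_s^{\,C}$.

Two summands of $A_R$ are independent under $\mathbf p^\circ$ unless some PSU meets both boxes. For a given summand there are at most $2\bar fn_sM_0M_s$ such partners. Therefore, for $2\le s\le j$,
$$
e_{s-1}\le\Big(\frac{n_s}{n_{s-1}}\Big)^2\cdot\frac{M_sn_{s-1}}{n_s}\cdot2\bar fn_sM_0M_s\cdot\bar F_s^2\le\frac{\ell_s^{\,C}}{n_{s-1}}.
$$
Thus $M_{s-1}e_{s-1}\le\ell_s^{\,C}/\ell_{s-1}\to0$. Also $M_je_j\le C\ell_j^{\,p-1}/n_j\to0$. Hence
$$
M_se_s\to0\qquad(1\le s\le j).\tag{2}
$$

*Step 4: transfer to $\mathbf p$.* At level 1, $F_R$ has degree at most $2^j\le r$ in at most $2\bar fn_1$ indicators. By inclusion–exclusion, each coefficient of its multilinear expansion has absolute value at most $2^r\bar F_1$. Condition (O$_r$) gives $|\mathbb E_{\mathbf p}F_R-\mathbb E^\circ F_R|\le\ell_1^{\,C}/N$. Therefore
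$$
\mathbb E_{\mathbf p}A_0\le M_1\big(e_1+\ell_1^{\,C}/N\big)\to0.\tag{3}
$$

*Step 5: $A_0$ controls every tree.* Given $T\in\mathcal T_m$, take the families of Lemma S4. Suppose that the irregular members of $\mathcal P_s$ have total volume $v$. Their $P_N$-mass exceeds their $P_X$-mass by at least $\bar fv\ge v$. By property (c), $v\le\gamma_{2/v_j}$, which tends to zero for almost every population.

Delete all irregular boxes and their descendants. The remaining members of $\mathcal P_j$ miss volume at most $2j\eta+o(1)$. By (c) again, they miss at most $(2j\eta\bar f+o(1))N$ units, uniformly in $T$.

For the remaining families, put $x_s=\sum_{R\in\mathcal P_s}v_sF_R$. Then $x_1\le A_0$. For $s\ge2$, nesting and the Cauchy–Schwarz inequality give
$$
x_s\le\sum_{R\in\mathcal P_{s-1}}v_{s-1}A_R
\le\sum_{R\in\mathcal P_{s-1}}v_{s-1}\big(M_se_s+\sqrt{F_R}\big)
\le M_se_s+\sqrt{x_{s-1}}.
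$$
By (2) and (3), $\sup_Tx_j\to0$ in probability. Each member of $\mathcal P_j$ lies in one leaf, so
$$
\frac1N\sum_{L\in T}\big\|\big((W-1)U\big)(L)\big\|
\le\sum_{R\in\mathcal P_j}v_j\sqrt{F_R}+C\eta+o(1)
\le\sqrt{x_j}+C\eta+o(1).
$$
Here $C$ does not depend on $\eta$. Since $\eta$ is arbitrary, Lemma S3 applies. ∎

## S4 Necessity of the Leaf Size

For a sign vector $\sigma$, write $\sigma_S=\prod_{i\in S}\sigma_i$. It is *$r$-wise uniform* if $\mathbb E\sigma_S=0$ whenever $1\le|S|\le r$.

We will plant a pattern that a tree can fit, and then cancel its low-order moments by mixing with other laws. Cancellation by mixing appears in Alon et al. (2003), where each moment gets its own mixture component. Here we need to cancel many moments with each component, which the next lemma permits.

### S4.1 Signs with Prescribed Moments

The incidence graph of a hypergraph joins each edge to the vertices it contains.

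**Lemma S5.** For each $s\ge4$ there is $c_s>0$ with the following property. Let $H$ be an $s$-uniform hypergraph with degrees at most $M$, whose incidence graph has no cycle of length at most $36s$. Given numbers $|a_e|\le c_s/\sqrt M$, there is a random sign vector $\tau$ on the vertices such that
$$
\mathbb E\tau_e=a_e\quad(e\in H),\qquad \mathbb E\tau_S=0\quad(S\notin H,\ 1\le|S|\le2s-1).
$$

*Proof.* We may assume that $M$ is odd. It suffices to realize $a_e=\alpha\epsilon_e$ for arbitrary signs $\epsilon_e$, with a common $\alpha\ge c_s/\sqrt M$. General values then follow by drawing $\epsilon_e$ with mean $a_e/\alpha$.

*Step 1: construction.* Let $\sigma$ consist of independent fair signs, and put $u_e=\epsilon_e\sigma_e$. Independently, declare each vertex *active* with probability $1/s$, and let each edge choose a uniformly random *hub* $h(e)\in e$. An edge is *idle* if it has no active vertex. It is *live* if it has exactly one active vertex and that vertex is not its hub.

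Let $\operatorname{Maj}$ denote the majority of a list padded to length $M$ with fresh fair signs. For independent fair inputs, its correlation with any one input is
$$
\rho=2^{1-M}\binom{M-1}{(M-1)/2}\ge c/\sqrt M.
$$
We use two versions of a vertex variable:
$$
\text{I: }\ y_v=1,\qquad\qquad \text{II: }\ y_v=-\operatorname{Maj}\big(u_e:\ e\text{ idle},\ h(e)=v\big).
$$
In either version, put
$$
f_i=\operatorname{Maj}\big(u_ey_{h(e)}:\ e\text{ live},\ i\in e\big)
$$
for active $i$, and $f_i=1$ otherwise. Set $\tau_i=\sigma_if_i$.

*Step 2: only edges and adjacent pairs can have nonzero moments.* Let $1\le|S|\le2s-1$. Let $H_S$ consist of the edges within distance 3 of $S$ in the incidence graph.

Consider the incidence graph of $H_S$. Each of its nodes is within distance 4 of $S$. A shortest path has at most nine nodes within distance 4 of any given vertex, so each component has diameter less than $9|S|$. A component with a cycle would have a cycle of length at most $18|S|$, which is excluded. Thus $H_S$ is acyclic. Every nonempty subfamily then has a vertex of degree one, so the $u_e$, $e\in H_S$, are independent fair signs.

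Given the auxiliary randomness, $\prod_{i\in S}f_i$ is a function of these $u_e$. Its multilinear expansion shows that $\mathbb E\tau_S=0$ unless $S$ is the symmetric difference of some subfamily of $H_S$.

An acyclic family with $n$ edges and $n'$ components satisfies $\sum_v(\deg v-1)=n-n'$. It therefore has at least $ns-2(n-n')$ vertices of degree one. Since $s\ge4$, this number is at least $2s$ when $n\ge3$, and also when $n=n'=2$. The only remaining cases are $S=e$, and $S=e\triangle e'$ with $e\cap e'=\{v\}$.

*Step 3: edges.* If $e$ is not live, then $\mathbb E\tau_e=0$. Indeed, either $\epsilon_e\tau_e=u_e$, or $u_e$ enters no majority. If $e$ is live, then $\epsilon_e\tau_e$ has conditional mean $\rho y_{h(e)}$. An edge is live with probability $(1-1/s)^s$. Hence $\mathbb E[\epsilon_e\tau_e]$ equals $(1-1/s)^s\rho$ in version I and zero in version II.

*Step 4: adjacent pairs.* For $S=e\triangle e'$, we have
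$$
\epsilon_e\epsilon_{e'}\tau_S=u_eu_{e'}\prod_{i\in S}f_i.
$$
Condition on the active set and the hubs. If either edge is neither idle nor live, its variable $u$ is unused and the mean is zero. If both edges are live and $v$ is active, the product is $u_eu_{e'}$, and the mean is again zero.

Suppose that $v$ is inactive. Condition also on the variables of the idle edges in $H_S$ and on the padding used for $y$. The factors belonging to $e$ and $e'$ are then independent. The conditional mean is $u_e$ for an idle edge and $\rho y_{h(e)}$ for a live edge. Averaging leaves the following nonzero values:

- in version I, $\rho^2$ when both edges are live;
- in version II with $h(e)=h(e')=v$, $\rho^2$ when both are live, and $-\rho^2$ when one is live and one is idle.

The set $e\setminus\{v\}$ has no active vertex with probability $\varpi=(1-1/s)^{s-1}$. It has exactly one active vertex with the same probability. Put $\kappa=(1-1/s)\varpi^2\rho^2/s^2$. Then $\mathbb E[\epsilon_e\epsilon_{e'}\tau_S]$ equals $(s-1)^2\kappa$ in version I, and $\kappa-2\kappa=-\kappa$ in version II.

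Mix versions I and II in the ratio $1:(s-1)^2$. The adjacent-pair moments cancel, and
$$
\alpha=\frac{(1-1/s)^s\rho}{1+(s-1)^2}.\qquad∎
$$

### S4.2 Signs That a Tree Can Fit

Let $X_1,\dots,X_n$ be independent and uniform on the cube. Define
$$
\Delta_D(\sigma)=\max_T\sum_{L\in T}|\sigma(L)|,
$$
where $T$ ranges over trees with midpoint cuts whose leaves all have depth $D$. This quantity is nondecreasing in $D$.

**Proposition S6.** For $j\ge1$ and $K>0$ there is $c>0$ with the following property. For all large $n$, there is a conditional law of $\sigma$ given $X_1,\dots,X_n$ that is $(2^{j+1}-1)$-wise uniform and satisfies
$$
\mathbb E\Delta_D(\sigma)\ge cn\qquad\text{whenever}\qquad n2^{-D}\le K(\log^{(j)}n)^{p-1}.
$$
The expectation includes the $X_i$.

*Proof.* We use induction on $j$. All laws below depend on finitely many binary digits of the $X_i$, so they are measurable.

**The case $j=1$.** This case combines three known devices: the Haar functions of Roth (1954), the pruning argument of Le et al. (2017), and the sine transform of Krivine (1979).

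Take the least admissible $D$, and put $d=D-p$. There are $M\asymp(\log n)^{p-1}$ shapes of volume $2^{-d}$. For a dyadic box $R$ of this volume, let $h_R$ be the product of the $\pm1$ Haar functions of its sides. These functions are orthogonal. The vector $\phi(x)=M^{-1/2}(h_R(x))_R$ has norm one, and
$$
\mathbb E\langle a,\phi(X)\rangle^2=2^{-d}\|a\|^2/M\le C\|a\|^2/n.
$$
By duality, the quantity in (T3) is $\Gamma=\sup_{\|a\|\le1}\sum_i|\langle a,\phi(X_i)\rangle|$. By (T2),
$$
\mathbb E\Gamma\le\sqrt{Cn}+2\sqrt n=:A\sqrt n.
$$
So $\Gamma\le2A\sqrt n$ with probability at least $1/2$. When this fails, use independent signs.

When it holds, apply (T3) and put $G=\{i:\omega_i\le2/n\}$. Then $|G|\ge n/2$. The Gram matrix $\Sigma$ of $(\phi(X_i))_{i\in G}$ has norm at most $\Lambda=4\pi A^2$.

Define a *planted law* by choosing a shape uniformly and giving its boxes independent fair signs $\epsilon_R$. Set $\sigma_i=\epsilon_Rh_R(X_i)$ for $i\in G$ with $X_i\in R$, and use independent signs outside $G$. The covariance on $G$ is $\Sigma$. Halving each chosen box in every direction gives a tree of depth $D$, and the signs of $G$ are constant on each leaf. By Jensen's inequality, the conditional mean of $\Delta_D$ is at least $|G|$.

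Choose $\theta\in(0,1]$ with $\Lambda\sinh\theta\le1$. By (T4), the entrywise sine $\sin[\theta\Sigma]$ has norm at most one. Hence
$$
(1+\sin\theta)I-\sin[\theta\Sigma]
$$
is a correlation matrix. By (T5), the signs of the corresponding Gaussian vector have off-diagonal covariances $-\delta\Sigma_{ii'}$, where $\delta=2\theta/\pi$. Extend them by independent signs outside $G$.

Mix the planted law and this law in the ratio $\delta:1$. All pair moments vanish. Both laws are invariant under a global sign change, so the mixture is 3-wise uniform. It satisfies $\mathbb E\Delta_D\ge\delta n/\{4(1+\delta)\}$.

**From $j-1$ to $j$.** Put $t=2^j\ge4$. The induction hypothesis supplies $(t-1)$-wise uniform laws. We need a $(2t-1)$-wise uniform law.

*Step 1: blocks.* Choose $d$ such that $\beta=n2^{-d}\asymp(\log n)^{1/(10t)}$, and put $M=\lfloor\sqrt d\rfloor$. For $l=1,\dots,M$, let shape $l$ have side lengths
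$$
(2^{-lM},\,2^{-(d-lM)},\,1,\dots,1).
$$
Call the dyadic boxes of these shapes *blocks*. Let $G$ be the set of units that lie on no cycle of length at most $72t$ in the unit–block incidence graph. We claim that $\mathbb E|G^c|=o(n)$.

Consider $u\ge2$ distinct units in cyclic order, and prescribe for each consecutive pair the shape of a block containing both. On a cycle, consecutive blocks are distinct and share a unit, so they have different shapes.

Each prescription forces $d$ binary digits of the pair to agree. At a given digit position, $a$ prescribed equalities hold with probability $2^{-a}$ if $a<u$, and $2^{-(u-1)}$ if $a=u$. Two different shapes share at most $d-M$ digit positions. All prescriptions therefore hold with probability at most $2^{-ud+d-M}$. A union bound gives
$$
\mathbb P(1\notin G)\le\sum_{u=2}^{36t}n^{u-1}M^u2^{-(u-1)d-M}=2^{-M}\sum_{u=2}^{36t}\beta^{u-1}M^u\to0.
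$$

*Step 2: planting.* Call a block $R$ *typical* if $\beta/2\le N(R)\le2\beta$. For large $n$, every admissible $D$ exceeds $d$. A typical block satisfies
$$
N(R)2^{-(D-d)}\le2K(\log^{(j)}n)^{p-1}\le K'\big(\log^{(j-1)}N(R)\big)^{p-1},
$$
because $\log N(R)\asymp\log\log n$. For a typical block, let $\nu_R$ be the law supplied by the induction hypothesis for its rescaled points, with constant $K'$. For other blocks, let $\nu_R$ be the law of independent signs.

Define the planted law by choosing one of the $M$ shapes uniformly and drawing signs independently from $\nu_R$ in its blocks. Then replace the signs outside $G$ by fresh fair signs.

Given its count, the rescaled points of a block are independent and uniform. Since $\beta\to\infty$, the typical blocks of a given shape contain $n-o(n)$ units in expectation. A tree can first cut out the chosen blocks and then use the best tree in each. The replacement changes $\Delta_D$ by at most $2|G^c|$. The planted law therefore has
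$$
\mathbb E\Delta_D\ge c'n-o(n),
$$
where $c'$ is the constant from the induction hypothesis.

*Step 3: moments of the planted law.* Fix the points, and let $m_S$ be the planted mean of $\sigma_S$, for $1\le|S|\le2t-1$. It vanishes unless $S\subset G$.

Given the shape, the mean factorizes over blocks. It is zero unless every nonempty intersection of $S$ with a block has at least $t$ elements. Because $|S|<2t$, the set $S$ must then lie in a single block, which must be typical. This block is unique, since two units of $G$ share at most one block. Thus $|m_S|\le1/M$.

*Step 4: cancellation.* A typical block has at most $(2\beta)^s$ subsets of size $s$. We can therefore partition the sets with $m_S\neq0$ into
$$
J\le t(2\beta)^{2t}=O\big((\log n)^{1/5}\big)=o(\sqrt M)
$$
classes. Each class consists of sets of one size $s\in[t,2t-1]$, with at most one set from each block.

Each class is a hypergraph with degrees at most $M$. By the definition of $G$, it has no incidence cycle of length at most $72t$. For large $n$, we have $|Jm_e|\le J/M\le c_s/\sqrt M$. Lemma S5 gives a law with moments $-Jm_e$ on the sets of that class, and with all other moments of order at most $2t-1$ equal to zero.

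Use the planted law with probability $1/2$, and each of these $J$ laws with probability $1/(2J)$. The mixture is $(2t-1)$-wise uniform. For large $n$, it has $\mathbb E\Delta_D\ge c'n/3$. ∎

### S4.3 Proof of Theorem 4(ii)

Put $m=N/k$. Below, $o(1)$ denotes a term that tends to zero in mean, uniformly in the tree index $b$.

*Step 1: the design.* In each cube of the grid of Definition 2, draw signs from Proposition S6 with a large constant $K'=K'(K,q,p,j)$. Do this independently across cubes and independently of the $Z_i$. Use independent signs in any cube with too few units for the proposition. Set
$$
\xi_i=(1+Z_i\sigma_i)/2.
$$
A similar use of random frame signs appears in Han (2026, Definition 3.1).

Given the population, $\pi_S=2^{-|S|}$ for $|S|\le2^{j+1}-1$. Given only the covariates, the $\xi_i$ are independent fair coins. Moreover,
$$
W_iZ_i=Z_i+\sigma_i.\tag{4}
$$
By Chernoff's bound and the Borel–Cantelli lemma, almost surely all cube counts are eventually within a factor two of their mean, which is of order $\sqrt N$. Independence across cubes and (T1) then give design probability $O(e^{-c\sqrt N})$ to any fixed deviation of the sampling fraction from $1/2$. This is condition (D2) of Zou et al. (2025). Their conditions (D1), (D3) and (D4) are immediate.

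*Step 2: a feasible tree that fits the signs.* Choose $D$ with $4k/q\le N2^{-D}<8k/q$. A cube with $n\asymp\sqrt N$ units has $\log^{(j)}n\asymp\ell_j$. For $K'$ large enough, Proposition S6 therefore applies in every cube at the depth corresponding to leaf volume $2^{-D}$.

Given the cube counts, the maxima in the different cubes are independent and are each $O(\sqrt N)$. By Chebyshev's inequality, there is $c_0>0$ such that, with probability tending to one, some midpoint tree of depth $D$ has the cubes as nodes and satisfies
$$
\sum_L|\sigma(L)|\ge c_0N.
$$

Let $\chi_i$ indicate that unit $i$ is sampled and belongs to the splitting half. Given the covariates, these indicators are independent Bernoulli$(q/2)$ variables. Lemma S1 gives
$$
\sup_{T\in\mathcal T_m}\sum_{L\in T}\big|\chi(L)/N-q|L|/2\big|=o(1).\tag{5}
$$

Prune the tree at each highest node that has a child $R$ with $\chi(R)<k$. Such a child satisfies $\chi(R)/N<q|R|/4$. These children are disjoint nodes of one tree, so their total volume is $o(1)$ by (5). The pruned nodes have at most twice that volume. By Lemma S1(b), they contain a fraction $o(1)$ of the units.

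With probability tending to one, every cube has $\chi\ge k$. The pruned tree $T^0$ is then feasible, and
$$
N^{-1}\sum_{L\in T^0}|\sigma(L)|\ge c_0-o(1).
$$

*Step 3: the selected tree has large gain.* For weights $w$, let $z_L^w\in[-1,1]$ be the mean of $Z$ under $\widehat P_L^{\,w}$, identifying $y_{\pm1}$ with $\pm1$. Put
$$
G_w(T)=\frac1N\sum_{L\in T}w(L)(z_L^w)^2,\qquad \psi=\frac{\Phi(y_1)-\Phi(y_{-1})}2.
$$
The gain telescopes to $N\|\psi\|^2G_{W_b^{\rm sp}}(T)$, plus a term that does not depend on $T$.

The function $(a,x)\mapsto x^2/a$, set to zero at the origin, is Lipschitz on the cone $|x|\le a$. Lemma S2 with $U_i=(1,Z_i)$ therefore gives
$$
\sup_{T\in\mathcal T_m}|G_{W_b^{\rm sp}}(T)-G_W(T)|=o(1).
$$
Lemma S1(a) gives $\|Z\|_{(m)}=o(1)$. Using optimality of $T_b$, the Cauchy–Schwarz inequality, the bound $\sum_iW_i\le2N$ and (4), we obtain
$$
G_W(T_b)\ge G_W(T^0)-o(1)
\ge\frac1{2N^2}\Big(\sum_{L\in T^0}|Z(L)+\sigma(L)|\Big)^2-o(1)
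\ge\frac{c_0^2}2-o(1).
$$

*Step 4: the error survives honesty and averaging.* Let $f_b(x)=z^{W_b^{\rm est}}_{L_b(x)}$ and $f=B^{-1}\sum_bf_b$, so that $f\in\mathcal F_m$. The MMD between two laws on $\{y_1,y_{-1}\}$ is $\|\psi\|$ times the absolute difference of their means of $Z$. Theorem 3 thus gives
$$
\frac1N\sum_iW_iZ_if_b(X_i)=\frac1N\sum_{L\in T_b}W(L)\,z_L^W\,z_L^{W_b^{\rm est}}=G_W(T_b)+o(1).
$$
Average over $b$ and use $|W_iZ_i|\le2$. This yields $P_N|f|\ge c_0^2/4-o(1)$. By Lemma S1(b), the same lower bound holds for $P_X|f|$.

The true conditional mean of $Z$ is zero. Therefore
$$
\mathcal R_N=\|\psi\|\,P_X|f|\ge\|\psi\|\,c_0^2/4-o(1),
$$
and the claim follows with $c=\|\psi\|c_0^2/8$. ∎
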